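# Symmetric carriers of first and second moments: Optimal dilation, covariance error and sparse realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean and a covariance of rank $p$ can be reproduced by $p+1$ points, but these may lie far outside the region regarded as possible. Inside a convex set that supports a law with these moments, called a carrier, about $p^2/2$ points always suffice. We study the trade-off between the two situations for carriers symmetric about the mean. For $p<N\le p^2/\log^2(ep)$, the smallest dilation that makes every such carrier contain $N$ points with exactly the given moments is of order
$$\frac{p}{\sqrt{N\log(eN/p)}}.$$
Equal weights attain this order, arbitrary weights do not improve it, and convex hulls of symmetrized Gaussian samples are extremal. For larger $N$ our bounds differ by a factor of order at most $(\log ep)^{1/4}$. The upper bound rests on a second result, sharp for all $p$ and $0<\varepsilon\le1$. The smallest dilation that makes every symmetric carrier accommodate all relative covariance errors of size $\varepsilon$ is of order $1+\varepsilon^{1/2}p^{1/4}+\varepsilon\sqrt{p/\log(e/\varepsilon)}$. Both results extend to fuzzy vectors with symmetric homothetic cuts, with lines through the mean in place of points.

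## 1. Introduction

Scenario analysis, nonlinear filtering and numerical integration all replace an uncertain vector by finitely many weighted points. The points should be few, they should reproduce the mean and covariance, and they should be plausible values of the quantity they represent. We ask how far these three demands are compatible.

Schneider and Schneider [1] provide the language for this question. In their terminology, a fuzzy vector *carries* a moment pair when some selection of it has that mean and covariance. They find the exact carrying condition for Mahalanobis ellipsoids, and show that the smallest crisp one is swept out by the equally weighted realizations on $p+1$ points. For this shape, sparsity costs nothing.

The ellipsoid is the appropriate shape when nothing but the moments is known. Data, physical constraints and expert judgment supply other shapes. Suppose that such a set carries the moments. By how much must it be dilated about the mean before it contains a realization on $N$ points?

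Theorem 4.1 gives the worst-case answer for symmetric carriers. If $p<N\le p^2/\log^2(ep)$, the factor is $p/\sqrt{N\log(eN/p)}$ up to universal constants. Thus $O(p)$ points may need dilation of order $\sqrt p$, which an arbitrarily oriented simplex already achieves. Bounded dilation may need order $p^2/\log p$ points, so relaxing the carrier by a constant factor saves at most a logarithm over the classical Carathéodory count. The obstruction occurs for typical Gaussian data.

The proof passes through a question that [1] sets aside, the effect of an error in the covariance. An ellipsoid absorbs a relative error $\varepsilon$ by the dilation $\sqrt{1+\varepsilon}$. Theorem 3.1 determines the order of the corresponding factor over all symmetric shapes. Sparse realizations are then built in stages, each of which absorbs the error left by the previous one.

**Our contributions.** We prove the sharp stability theorem for symmetric carriers, and the sharp trade-off between sparsity and dilation in the range stated above. The main new tool is an explicit coupling, Lemma 3.2, which gains a logarithmic factor for every symmetric convex body. For $p^2/\log^2(ep)<N<p^2$ we do not determine the exact order.

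**Related work.** Realizations on $p+1$ points are classical in cubature [2], and similar point sets serve as sigma points in filtering [3]. Multerer, Schneider and Sen [4] offer two kinds of scenarios, unobserved points that match two moments exactly and observed points that match moments approximately. Theorem 4.1 quantifies the conflict between exactness and closeness to the data.

Without dilation, the Richter–Tchakaloff theorem gives at most $\binom{p+2}2$ atoms [5]. The necessary number is studied by di Dio and Schmüdgen [6] and, for John decompositions and nuclear representations, by Pełczyński and Tomczak-Jaegermann [7]. Without exactness, order $p$ atoms suffice by the theorem of Batson, Spielman and Srivastava [8]. Correcting their output by a linear map gives dilation $O(1+p/\sqrt N)$. Our theorem shows that this immediate bound is not optimal.

Our problem amounts to minimizing $\sum_j\|z_j\|^2$ subject to $\sum_jz_jz_j^\top=\Sigma$. For the corresponding *maximum*, Tomczak-Jaegermann [9] showed that $p$ vectors suffice up to a constant, see also [10]. The minimum has been studied for the $\ell_1$ norm with unrestricted length in connection with a problem of Feichtinger [11, 12]. Bandeira, Mixon and Steinerberger [13] essentially prove the lower bound of Theorem 3.1 for $\varepsilon$ of order one. We use their random matrix and refine their estimate to cover small $\varepsilon$.

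The lower bound of Theorem 4.1 combines Gluskin's random polytopes [14] with Maurey's sampling argument [15]. The logarithmic gain has precedents for particular shapes, namely the inradius of Gaussian polytopes [16] and Lupanov's covering of matrices by thin rectangles [17], which our coupling resembles in the case of the cross-polytope.

**Paper organization.** Section 2 expresses carrying through a cost functional. Section 3 treats covariance error. Section 4 treats sparse realizations and the role of the assumptions. Section 5 concludes.

## 2. Preliminaries and basic concepts

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive universal constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. The covariance $\Sigma$ has rank $p\ge1$.

### 2.1. Homothetic fuzzy vectors

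A *shape* is a nonempty compact convex set $K=-K\subset\mathbb R^d$. Its gauge is $\|x\|_K=\inf\{t>0:x\in tK\}$. A *radial profile* is a nonincreasing function $\rho:[0,1]\to[0,\infty)$ that is left-continuous on $(0,1]$ and continuous at $0$. We write $\operatorname{Hom}(\mu,K,\rho)$ for the fuzzy vector with cuts
$$C_\alpha=\mu+\rho(\alpha)K.$$
The choice $\rho\equiv1$ gives the crisp set $\mu+K$. Dilation by $\lambda$ replaces $\rho$ by $\lambda\rho$.

Let $U$ be uniform on $(0,1)$. A *selection* is a random vector $X$ with $X\in C_U$ almost surely. It is *realizing* if $\mathbb EX=\mu$ and $\operatorname{Cov}X=\Sigma$. Following [1], the fuzzy vector *carries* $(\mu,\Sigma)$ if it has a realizing selection.

### 2.2. Carrying cost

**Definition 2.1 (Carrying cost).** For a fixed shape $K$ and $N\ge p$, put
$$\gamma_N(\Sigma)=\min\Big\{\sum_{j=1}^N\|z_j\|_K^2:\ \sum_{j=1}^Nz_jz_j^\top=\Sigma\Big\},\qquad \gamma(\Sigma)=\inf_N\gamma_N(\Sigma).$$
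We call $(z_j)$ a *decomposition* of $\Sigma$ and $\sum_j\|z_j\|_K^2$ its *cost*.

By Carathéodory's theorem, any finite expectation $\mathbb E(ZZ^\top,\|Z\|_K^2)$ is a sum of at most $\binom{d+1}2+1$ pairs $(zz^\top,\|z\|_K^2)$. Hence the infimum is attained, and
$$\gamma(\Sigma)=\min\{\mathbb E\|Z\|_K^2:\ \mathbb EZZ^\top=\Sigma\}.\tag{1}$$
The functional $\gamma$ is subadditive and positively homogeneous, and therefore convex.

**Lemma 2.2 (Cost and carrying).**

1. *$\operatorname{Hom}(\mu,K,\rho)$ carries $(\mu,\Sigma)$ if and only if $\int_0^1\rho^2\ge\gamma(\Sigma)$. It has a realizing selection concentrated on $N$ lines through $\mu$ if and only if $\int_0^1\rho^2\ge\gamma_N(\Sigma)$.*
2. *Let $m=\lfloor N/4\rfloor\ge p$ and $g=\gamma_m(\Sigma)<\infty$. Then $\mu+2\sqrt g\,K$ contains $N$ equally weighted points, repetitions allowed, with moments $(\mu,\Sigma)$.*

*Proof.* A selection satisfies $\|X-\mu\|_K\le\rho(U)$, so (1) gives the first necessary condition. Each line through $\mu$ contributes one pair $(zz^\top,\|z\|_K^2)$ to $(\Sigma,\mathbb E\|X-\mu\|_K^2)$, which gives the second.

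Conversely, take a decomposition into nonzero vectors with cost $g\le\int\rho^2$. Let $J=j$ with probability $\|z_j\|_K^2/g$ and let $\sigma$ be a uniform sign, with $U,J,\sigma$ independent. Then
$$X=\mu+\Big(g\Big/\!\int_0^1\rho^2\Big)^{1/2}\rho(U)\,\sigma\,\frac{z_J}{\|z_J\|_K}$$
is a realizing selection.

For the second part, take an optimal decomposition with at most $m$ nonzero terms. Put $n_j=\lceil m\|z_j\|_K^2/g\rceil$, so that $\sum_jn_j\le2m$. Use each of the points $\mu\pm\sqrt{N/(2n_j)}\,z_j$ exactly $n_j$ times, and place the remaining points at $\mu$. The moments are $(\mu,\Sigma)$, and the squared gauges of the centered points are at most $Ng/(2m)\le4g$. ∎

For the centered Mahalanobis ellipsoid of radius one, every decomposition has cost $p$. Lemma 2.2 then recovers the criterion $\int\rho^2\ge p$ of [1].

### 2.3. Normalization

If $\Sigma'\preceq2\Sigma$, every decomposition of $\Sigma'$ lies in $\operatorname{Im}\Sigma$. In upper bounds relative to a finite $\gamma(\Sigma)$, we may therefore intersect $K$ with $\operatorname{Im}\Sigma$, pass to Mahalanobis coordinates and rescale $K$. This gives
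$$d=p,\qquad\Sigma=I,\qquad\gamma(I)=1.\tag{2}$$
An optimal decomposition then yields $|u|^2=\sum_j\langle u,z_j\rangle^2\le\max_{x\in K}\langle u,x\rangle^2$ for all $u$. Hence $K$ contains the unit ball, and the spectral decomposition gives
$$\|x\|_K\le|x|,\qquad\gamma_p(A)\le\operatorname{tr}A\quad(A\succeq0).\tag{3}$$

**Lemma 2.3 (Repairing a small error).** *Assume (2). If $S\succeq0$ and $A\succeq\frac14I$, then*
$$\gamma(A)^{1/2}\le\gamma(S)^{1/2}+2\|A-S\|_F.$$

*Proof.* Arrange an optimal decomposition of $S$ as a matrix with at least $p$ columns, adding zeros if needed. This matrix has the form $S^{1/2}O$ with $OO^\top=I$, and the columns of $A^{1/2}O$ decompose $A$. Put $\Delta=A^{1/2}-S^{1/2}$. Minkowski's inequality and (3) give $\gamma(A)^{1/2}\le\gamma(S)^{1/2}+\|\Delta\|_F$. Taking the inner product of $A-S=A^{1/2}\Delta+\Delta S^{1/2}$ with $\Delta$ gives $\frac12\|\Delta\|_F^2\le\|A-S\|_F\|\Delta\|_F$. ∎

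### 2.4. Results used from the literature

**(S)** Let $u_j\in\mathbb R^n$ be finitely many vectors, $Q=\sum_ju_ju_j^\top$ and $0<\delta<1$. There are weights $w_j\ge0$, at most $\lceil n/\delta^2\rceil$ of them nonzero, with $(1-\delta)^2Q\preceq\sum_jw_ju_ju_j^\top\preceq(1+\delta)^2Q$ [8].

**(R)** A symmetric $r\times r$ matrix with zero diagonal and independent uniform signs above it has operator norm at most $C(\sqrt r+t)$ with probability at least $1-4e^{-t^2}$ [18, Corollary 4.4.8].

**(G)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by at least $t$ with probability at most $e^{-t^2/2}$. Also $\mathbb P(\chi_r^2\le r/2)\le e^{-r/16}$ [19]. For $n\ge q$, the least singular value of an $n\times q$ standard Gaussian matrix is below $\sqrt n-\sqrt q-t$ with probability at most $e^{-t^2/2}$ [20].

## 3. Carrying under covariance error

For $0<\varepsilon\le1$, define
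$$\Psi(p,\varepsilon)=1+\varepsilon\sqrt p+\frac{\varepsilon^2p}{\log(e/\varepsilon)}.$$

**Theorem 3.1 (Sharp stability of carrying).** *Let $p\ge1$ and $0<\varepsilon\le1$.*

1. *For every shape $K$, every $\Sigma$ of rank $p$, and every $\Sigma'$ with $(1-\varepsilon)\Sigma\preceq\Sigma'\preceq(1+\varepsilon)\Sigma$,*
$$\gamma(\Sigma')\le C\,\Psi(p,\varepsilon)\,\gamma(\Sigma).$$
2. *For $K=\{x\in\mathbb R^p:\|x\|_1\le\sqrt p\}$ and $\Sigma=I$, we have $\gamma(\Sigma)=1$, and some such $\Sigma'$ satisfies $\gamma(\Sigma')\ge c\,\Psi(p,\varepsilon)$.*

By Lemma 2.2, multiplying the profile of a carrier $\operatorname{Hom}(\mu,K,\rho)$ by $C\Psi^{1/2}$ makes it carry all these pairs $(\mu,\Sigma')$. No smaller order works for all shapes.

### 3.1. Prescribing a change of covariance

The following construction draws $n$ points that all lean toward the reflection of one hidden point. Their normalized sum has nearly the original covariance, while its cross-covariance with the hidden point grows like $\sqrt n$.

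**Lemma 3.2 (Coupling).** *Assume (2). Let $R$ be symmetric and orthogonal, let $0<\varepsilon\le\frac12$, and let the integer $1\le n\le p$ satisfy $36^{n-1}\varepsilon\le1$. Then*
$$\gamma(I+\varepsilon R)^{1/2}\le\tfrac32\sqrt n+3\varepsilon\sqrt{p/n}.$$

*Proof.* *Step 1: A stationary kernel.* Take an optimal decomposition of $I$ into nonzero vectors. Let $\nu$ put mass $|z_j|^2/(2p)$ on each of the points $\pm\sqrt p\,z_j/|z_j|$. This is a symmetric, finitely supported probability law on $\{|x|^2=p\}$, with
$$\int xx^\top d\nu=I,\qquad\int\|x\|_K^2\,d\nu=1.$$
On its support define
$$\phi(x,y)=\frac{x^\top Ry}{\sqrt p},\qquad a(x)=1-\frac12\int|\phi(x,y)|\,d\nu(y),\qquad\bar a=\int a\,d\nu.$$
Since $\int\phi(x,y)^2d\nu(y)=1$, the even function $a$ takes values in $[\frac12,1]$. Put
$$h(x,y)=\max\{\phi(x,y),0\}+\frac{a(x)a(y)}{\bar a}.$$
The kernel $h$ is symmetric and at least $\frac14$. Its odd part in either variable is $\phi/2$. Consequently
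$$\int h(x,y)\,d\nu(y)=1,\qquad\int y\,h(x,y)\,d\nu(y)=\frac{Rx}{2\sqrt p},\qquad\int h(x,y)^2d\nu(y)\le\frac92.\tag{4}$$
For the last bound, the two summands of $h(x,\cdot)$ have $L^2(\nu)$ norms $1/\sqrt2$ and at most $\bar a^{-1/2}\le\sqrt2$.

*Step 2: The new random vector.* Let $X_0\sim\nu$. Given $X_0$, let $X_1,\dots,X_n$ be independent with density $h(X_0,\cdot)$ relative to $\nu$. By the symmetry of $h$, each $X_i$ has law $\nu$. Set
$$V=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad Y=\mathbb E[X_0\mid X_1,\dots,X_n],\qquad Z=V+tY,\qquad t=\varepsilon\sqrt{p/n}.$$
The inequalities of Minkowski and Jensen give
$$(\mathbb E\|Z\|_K^2)^{1/2}\le\sqrt n+t.\tag{5}$$
By (4), $\mathbb EX_iX_j^\top=I/(4p)$ for distinct $i,j\ge1$, and $\mathbb EVY^\top=\mathbb EVX_0^\top=\frac12\sqrt{n/p}\,R$. Therefore
$$\mathbb EZZ^\top=I+\varepsilon R+\frac{n-1}{4p}I+t^2\,\mathbb EYY^\top.\tag{6}$$

*Step 3: The conditional mean is small.* For $\omega=(y_1,\dots,y_n)$, put $F(x,\omega)=\prod_ih(x,y_i)$ and
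$$f(\omega)=\int F(x,\omega)\,d\nu(x),\qquad b(\omega)=\int xF(x,\omega)\,d\nu(x).$$
Then $f\ge4^{-n}$ is the density of $(X_1,\dots,X_n)$ relative to $\nu^n$, and $Y=b/f$. Hence
$$0\preceq\mathbb EYY^\top=\int\frac{bb^\top}f\,d\nu^n\preceq4^nQ,\qquad Q=\iint x\,x'^\top\kappa(x,x')^n\,d\nu(x)\,d\nu(x'),$$
where $\kappa(x,x')=\int h(x,y)h(x',y)\,d\nu(y)$. By (4), $0\le\kappa\le\frac92$ and
$$\kappa(x,x')-\kappa(x,-x')=\int h(x,y)\phi(x',y)\,d\nu(y)=\frac{\langle x,x'\rangle}{2p}.$$
As $\nu$ is symmetric, we may replace $\kappa(x,x')^n$ in $Q$ by $\frac12[\kappa(x,x')^n-\kappa(x,-x')^n]$. This function is bounded in absolute value by $n(9/2)^{n-1}|\langle x,x'\rangle|/(4p)$.

The coordinate products $x_ix'_j$ are orthonormal in $L^2(\nu\otimes\nu)$, and $\langle x,x'\rangle$ has norm $\sqrt p$ there. Bessel's inequality gives $\|Q\|_F\le n(9/2)^{n-1}/(4\sqrt p)$, and so
$$\|\mathbb EYY^\top\|_F\le\frac{n\,18^{n-1}}{\sqrt p}.\tag{7}$$

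*Step 4: Removing the remainder.* By (6), (7), $n\le p$ and $\sqrt n\le2^{n-1}$,
$$\|\mathbb EZZ^\top-(I+\varepsilon R)\|_F\le\frac{\sqrt n}4+t\,\varepsilon\sqrt n\,18^{n-1}\le\frac{\sqrt n}4+t.$$
The claim follows from (1), (5) and Lemma 2.3. ∎

### 3.2. Proof of Theorem 3.1

*Upper bound.* Assume (2). If $\varepsilon>\frac12$, then (3) gives $\gamma(\Sigma')\le2p\le C\Psi$. Otherwise write $\Sigma'=I+\varepsilon B$ with $\|B\|_{\rm op}\le1$. In an eigenbasis, $B$ is a convex combination of diagonal sign matrices. By the convexity of $\gamma$, the bound of Lemma 3.2 therefore applies to $\Sigma'$. The admissible choice
$$n=1+\big\lfloor\min\{\varepsilon\sqrt p,\ \log_{36}(1/\varepsilon)\}\big\rfloor$$
gives $n+\varepsilon^2p/n\le C\Psi$.

*Lower bound.* Here $\|z\|_K^2=\|z\|_1^2/p$. The entrywise triangle inequality yields
$$\gamma(A)\ge\frac1p\sum_{i,j}|A_{ij}|,\tag{8}$$
and the coordinate vectors show that $\gamma(I)=1$. This settles $p=1$.

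For $p\ge2$, let $W$ be a $p\times p$ sign matrix as in (R). Apply (R) to each principal $r\times r$ submatrix with $t^2=4r\log(ep/r)$. The total failure probability is at most $4\sum_{r\ge1}e^{-3r}<1$. Hence, for some realization and a universal $C_1$, the principal submatrices of $B=W/(C_1\sqrt p)$ satisfy
$$\|B_J\|_{\rm op}^2\le\frac{|J|}p\log\frac{ep}{|J|}\qquad(\emptyset\ne J\subseteq\{1,\dots,p\}).\tag{9}$$
In particular $\|B\|_{\rm op}\le1$. Moreover $\operatorname{tr}B=0$ and $\operatorname{tr}B^2=\beta p$ with $\beta\ge1/(2C_1^2)$. Put $\Sigma'=I+\varepsilon B$. By (8), $\gamma(\Sigma')\ge c(1+\varepsilon\sqrt p)$.

Let $k=\lfloor c_1\varepsilon^2p/\log(e/\varepsilon)\rfloor$, where $c_1$ is a small universal constant. It remains to prove $\gamma(\Sigma')\ge k$ when $k\ge1$. For $|J|\le2k$, (9) gives
$$\|B_J\|_{\rm op}^2\le2c_1\big(3+\log(1/c_1)\big)\varepsilon^2\le(\beta\varepsilon/4)^2.$$
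Split a vector $z$ into blocks $z^{(1)},z^{(2)},\dots$ of $k$ coordinates, in decreasing order of magnitude. Then $|z^{(i+1)}|\le\|z^{(i)}\|_1/\sqrt k$, so
$$z^\top Bz\le\frac{\beta\varepsilon}4\Big(\sum_i|z^{(i)}|\Big)^2\le\frac{\beta\varepsilon}2\Big(|z|^2+\frac{\|z\|_1^2}k\Big).$$
Summing over an optimal decomposition of $\Sigma'$ gives $\beta\varepsilon p\le\frac{\beta\varepsilon}2\big(p+p\gamma(\Sigma')/k\big)$. Thus $\gamma(\Sigma')\ge k$. ∎

**Remark 3.3.** A covariance estimated from $m\ge Cp$ Gaussian observations has relative error of order $\sqrt{p/m}$. A Mahalanobis ellipsoid covers all errors of this size at bounded dilation. Over all symmetric shapes, the same guarantee holds only once $m$ is of order $p^2$.

## 4. Sparse realizations in a dilated carrier

For $N>p$, let $\Lambda(p,N)$ be the infimum of the numbers $\lambda$ with the following property. Whenever $K$ is a shape and $\mu+K$ carries a pair $(\mu,\Sigma)$ of rank $p$, the set $\mu+\lambda K$ contains $N$ equally weighted points, repetitions allowed, with these moments. The following is our main result.

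**Theorem 4.1 (Sparsity and dilation).** *Let $1\le p\le N$ and $\ell=\log(eN/p)$.*

1. *For every shape $K$ and every $\Sigma$ of rank $p$,*
$$\gamma_N(\Sigma)\le C\Big(1+\frac p{\sqrt N}+\frac{p^2}{N\ell}\Big)\gamma(\Sigma).$$
2. *Let $N\le p^2$ and $M=4N$. Let $v_1,\dots,v_M$ be independent standard Gaussian vectors in $\mathbb R^p$, and put $K=\operatorname{conv}\{\pm v_i\}$ and $\Sigma=\frac1M\sum_iv_iv_i^\top$. Then $\gamma(\Sigma)\le1$, while with probability at least $1-Ce^{-cp}$,*
$$\gamma_N(\Sigma)\ge c\,\frac{p^2}{N\ell}.$$
3. *For $N>p$,*
$$c\Big(1+\frac p{\sqrt{N\ell}}\Big)\le\Lambda(p,N)\le C\Big(1+\Big(\frac{p^2}N\Big)^{1/4}+\frac p{\sqrt{N\ell}}\Big).$$
*The same bounds hold when arbitrary probability weights are allowed. In particular,*
$$\Lambda(p,N)\asymp\frac p{\sqrt{N\log(eN/p)}}\qquad\text{for }p<N\le\frac{p^2}{\log^2(ep)}.$$

For a fuzzy vector $\operatorname{Hom}(\mu,K,\rho)$, the first two parts describe the worst-case dilation needed for a realizing selection on $N$ lines, by Lemma 2.2.

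### 4.1. Constructing sparse realizations

*Proof of part 1.* Assume (2) and put $\varepsilon=\sqrt{p/N}$. We must show $\gamma_N(I)\le C\Psi(p,\varepsilon)$. For $\varepsilon>1/120$ this follows from (3), so let $\varepsilon\le1/120$.

*Step 1: Approximate decompositions.* Let $A\succeq0$ and $0<\delta<1$. Apply (S) to the vectors $(z_j,\|z_j\|_K)\in\mathbb R^{p+1}$ formed from an optimal decomposition of $A$. The last diagonal entry controls the cost. We obtain a matrix $\widehat A$ with
$$\|A-\widehat A\|_{\rm op}\le3\delta\|A\|_{\rm op}$$
that has a decomposition with at most $3p/\delta^2$ terms and cost at most $4\gamma(A)$.

*Step 2: Passing the error on.* Put $\varepsilon_i=60\cdot2^{i/2}\varepsilon$, and let $i_*$ be the first index with $\varepsilon_i>\frac12$. Starting from $P_0=I$, we construct remainders
$$P_i=4^{-i}(I+B_i),\qquad\|B_i\|_{\rm op}\le\min\{\varepsilon_i,\tfrac12\},\qquad0\le i\le i_*.$$
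For $i<i_*$, set
$$A_i=P_i-4^{-i-1}I=\tfrac34\,4^{-i}\big(I+\tfrac43B_i\big).$$
Then $\|A_i\|_{\rm op}\le\frac54\,4^{-i}$, and Theorem 3.1 gives $\gamma(A_i)\le C4^{-i}\Psi(p,2\varepsilon_i)$. Apply Step 1 with $\delta=\varepsilon_i/15$ and put $P_{i+1}=P_i-\widehat A_i$. The matrix $B_{i+1}=4^{i+1}(A_i-\widehat A_i)$ has norm at most $\varepsilon_i$, which continues the induction.

*Step 3: Length and cost.* We have the exact identity
$$I=\sum_{i<i_*}\widehat A_i+P_{i_*}.$$
Decompose the positive definite matrix $P_{i_*}$ spectrally. The total number of terms is at most
$$p+\sum_{i\ge0}\frac{675p}{\varepsilon_i^2}=p+\frac38N\le N.$$
By (3), the last remainder costs at most $2p\,4^{-i_*}\le Cp\varepsilon^4\le C\Psi(p,\varepsilon)$.

For $1\le s\le1/\varepsilon$ we have $\log(e/\varepsilon)\le s\log(e/(s\varepsilon))$, and hence
$$\Psi(p,s\varepsilon)\le s^3\Psi(p,\varepsilon).\tag{10}$$
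The other terms therefore cost at most $C\sum_i4^{-i}2^{3i/2}\Psi(p,\varepsilon)\le C\Psi(p,\varepsilon)$. ∎

### 4.2. Gaussian samples are extremal

For part 2 we may assume that $p$ is large, by adjusting $C$. Put $q=\lfloor p/2\rfloor$. Let the rows of the $M\times q$ matrices $G$ and $H$ be the first $q$ and the next $q$ coordinates of the $v_i$. These matrices are independent, and $G^\top H/M$ is an off-diagonal block of $\Sigma$.

**Lemma 4.2 (A fixed matrix of low rank).** *There is a universal $c_0\in(0,1)$ such that every fixed $M\times M$ matrix $D$ of rank at most $2N$ satisfies*
$$\mathbb P\Big(\|G^\top(I/M-D)H\|_F^2\le c_0\frac{p^2}N\Big)\le2e^{-c_0p^2}.$$

*Proof.* Put $n=2N\ge4q$. Since $\dim\ker D\ge n$, the matrix $I/M-D$ has at least $n$ singular values of size at least $1/M$. By the rotational invariance of $G$ and $H$, we may replace it by the diagonal matrix $\Delta$ of its singular values in decreasing order. If $H_0$ consists of the first $n$ rows of $H$, then
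$$(\Delta H)^\top\Delta H\succeq M^{-2}H_0^\top H_0.$$

Write $s_1,\dots,s_q$ for the singular values of $H_0$. The function
$$f(H_0)=\Big(\sum_{j=1}^q(\sqrt n/4-s_j)_+^2\Big)^{1/2}$$
is 1-Lipschitz in the Frobenius norm, by Mirsky's inequality. By (G), it vanishes with probability at least $1-e^{-n/32}\ge\frac12$. Thus $f^2<nq/128$ outside an event of probability $e^{-nq/256}$. In that case at least $q/2$ of the $s_j$ are at least $\sqrt n/8$.

Conditionally on such an $H$, the variable $\|G^\top\Delta H\|_F^2$ is at least $n/(64M^2)$ times a chi-square variable with at least $q^2/2$ degrees of freedom. It therefore exceeds $nq^2/(256M^2)=q^2/(2048N)$, except with probability at most $e^{-q^2/32}$. ∎

*Proof of part 2.* The sample itself shows $\gamma(\Sigma)\le1$. By (G) and $M\le4p^2$, with probability at least $1-Ce^{-cp}$,
$$\max_i|v_i|^2\le4p,\qquad\operatorname{tr}\Sigma\ge p/2.\tag{11}$$
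On this event $\gamma_N(\Sigma)\ge\frac18$. Put $s=\lfloor c_2p^2/(N\ell)\rfloor$ with a small universal $c_2<1$. The case $s=0$ is now settled, so assume $s\ge1$.

*Step 1: A finite family.* Let $\eta=c_0/48$ and $\tau=\sqrt{\eta s/N}$. Let $\mathcal A\subset\mathbb R^M$ be the set of averages of $s$ elements of $\{0,\pm\tau e_1,\dots,\pm\tau e_M\}$, repetitions allowed, and put
$$\mathcal D=\Big\{\sum_{j=1}^{2N}a_j'a_j''^\top:\ a_j',a_j''\in\mathcal A\Big\}.$$
Since $s\le N$, we have $|\mathcal A|\le\binom{2M+s}s\le(9eN/s)^s$. The function $s\log(9eN/s)$ increases on $(0,N]$, so for small $c_2$,
$$\log|\mathcal D|\le4Ns\log(9eN/s)\le4c_2\big(3+\log(9/c_2)\big)p^2\le c_0p^2/2.$$
By Lemma 4.2, with probability at least $1-2e^{-c_0p^2/2}$,
$$\|G^\top(I/M-D)H\|_F^2>c_0p^2/N\qquad\text{for all }D\in\mathcal D.\tag{12}$$
Fix a sample satisfying (11) and (12).

*Step 2: Balancing a decomposition.* Suppose that $\gamma_N(\Sigma)\le\eta s=N\tau^2$. In an optimal decomposition, replace each nonzero $z_j$ by $n_j=\lceil\|z_j\|_K^2/\tau^2\rceil$ copies of $z_j/\sqrt{n_j}$. After adding zeros and relabeling,
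$$\Sigma=\sum_{j=1}^{2N}z_jz_j^\top,\qquad z_j=\sum_{i=1}^M(a_j)_iv_i,\qquad\|a_j\|_1\le\tau.$$
With $x_j=G^\top a_j$ and $y_j=H^\top a_j$, it follows that
$$\frac{G^\top H}M=\sum_jx_jy_j^\top,\qquad\sum_j\big(|x_j|^2+|y_j|^2\big)\le\operatorname{tr}\Sigma\le4p.$$

*Step 3: Random rounding.* Each $a_j$ is the mean of a law on $\{0,\pm\tau e_i\}$. Let $a_j'$ and $a_j''$ each average $s$ draws from this law, with all draws independent. Then $x_j'=G^\top a_j'$ and $y_j''=H^\top a_j''$ have means $x_j$ and $y_j$. By (11), their mean squared errors are at most
$$\sigma^2=4p\tau^2/s=4\eta p/N.$$
For the random matrix $D=\sum_ja_j'a_j''^\top\in\mathcal D$, independence gives
$$\begin{aligned}\mathbb E\|G^\top(I/M-D)H\|_F^2&=\sum_j\Big(\mathbb E|x_j'|^2\,\mathbb E|y_j''|^2-|x_j|^2|y_j|^2\Big)\\&\le4p\sigma^2+2N\sigma^4\le48\eta\frac{p^2}N=c_0\frac{p^2}N.\end{aligned}$$
This contradicts (12). Hence $\gamma_N(\Sigma)>\eta s\ge cp^2/(N\ell)$. ∎

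*Proof of part 3.* A realizing law on $N$ atoms in $\mu+\lambda K$, whatever its weights, gives $\gamma_N(\Sigma)\le\lambda^2$. The ball of radius $\sqrt p$ with $\Sigma=I$ forces $\lambda\ge1$, which covers bounded $p$ and $N>p^2$. Part 2 supplies the rest of the lower bound.

For $N\ge4p$, the upper bound follows from part 1, Lemma 2.2 and (10). For $p<N<4p$, assume (2). Take a centered regular simplex with vertices of length $\sqrt{Np/(p+1)}$, and put the remaining points at the origin. These points realize $(0,I)$ and lie in $2\sqrt p\,K$ by (3).

Finally, if $N\le p^2/\log^2(ep)$, then $1\le\ell\le p/\sqrt N$, so the last term of the upper bound dominates. ∎

**Remark 4.3.** Solving part 3 for $N$ shows that, for $C\sqrt{\log(ep)}\le\lambda\le\sqrt p$, the worst-case number of atoms needed at dilation $\lambda$ is of order
$$\frac{p^2}{\lambda^2\log(ep/\lambda^2)}.$$
The lower bound holds for all $1\le\lambda\le\sqrt p$.

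### 4.3. Role of the assumptions

**Sparsity without symmetry.** Let $p=2q-1$ and $0<\delta<1$. In $\mathbb R^{2q}$, let $X=0$ with probability $1-\delta$. Otherwise let $X=\delta^{-1/2}(e_i+e_k)$ for a uniform pair $i\le q<k$. The convex hull of the support carries the moments of $X$, which have rank $p$. As $\delta\to0$,
$$\mu\to0,\qquad\Sigma\to A=q^{-2}\sum_{i\le q<k}(e_i+e_k)(e_i+e_k)^\top.$$
Suppose that one fixed dilation $\lambda$ about $\mu$ always admits a realization with atoms $x_j$ and weights $w_j$, $j\le N$. The vectors $\sqrt{w_j}(x_j-\mu)$ are bounded and coordinatewise at least $-\lambda\mu$. A subsequential limit decomposes $A$ into $N$ nonnegative vectors.

The zero entries of $A$ confine each such vector to a single pair $\{i,k\}$, so $N\ge q^2$. This is the bipartite example from the theory of completely positive matrices [21]. Without symmetry, no finite dilation therefore works uniformly when $p$ is odd and $N<(p+1)^2/4$.

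**Stability without homothety.** In the plane, take the cuts $[-1,1]\times[-\delta^{-1/2},\delta^{-1/2}]$ for $\alpha\le\delta$ and $[-1,1]\times\{0\}$ for $\alpha>\delta$. This symmetric fuzzy vector carries $(0,I)$. Every selection of its $\lambda$-dilate satisfies $|\mathbb EX_1X_2|\le\lambda^2\sqrt\delta$. Carrying a fixed nonzero correlation thus needs unbounded dilation as $\delta\to0$.

**Sparsity without exactness.** Step 1 of Section 4.1 and Lemma 2.2 reproduce the covariance to any fixed relative accuracy with $O(p)$ atoms at bounded dilation. The nearly quadratic count in Remark 4.3 comes from the demand for exact moments.

## 5. Conclusion

For Mahalanobis ellipsoids, carrying a moment pair and containing a sparsest realization of it are equivalent. For general symmetric carriers, we have shown that realization on $N$ points costs a worst-case dilation of order $p/\sqrt{N\log(eN/p)}$ whenever $p<N\le p^2/\log^2(ep)$. In this range the factor has the same order as the one needed to absorb a covariance error $\sqrt{p/N}$. Restricting a model to $N$ scenarios is thus as costly, in the worst case, as protecting it against the estimation error from $N$ observations.

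**Scope and further research.** For $p^2/\log^2(ep)<N<p^2$, the bounds on $\Lambda$ differ by a factor of at most $C(\log ep)^{1/4}$. In particular, the worst-case number of atoms at a fixed large dilation lies between the orders $p^2/\log p$ and $p^2$, and we do not know where. Since Theorem 3.1 is sharp, a better upper bound would have to use more about the sparsification error than its operator norm. Two further questions are the trade-off for an individual shape, and its analogue when third moments are prescribed as well.
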